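\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Network inference for SDEs under small noise\\ from a bounded number of snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many repeated measurements are needed to recover the graph of a network stochastic differential equation with $p$ nodes, bounded degree and noise of order $\ep$, when each run is observed only at its start and after a fixed time. With $n$ suitably randomized initial values, the identifiability gap of the minimum-distance estimator is at least of order $p^{-C/n}$, and no design improves on $p^{-c/n}$. Consequently, an order of $1+\log p/\log(1/\ep)$ runs is necessary and sufficient for exact graph recovery.

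When $p$ is any power of $1/\ep$, a bounded number of runs therefore suffices. It also gives the rate $\ep^\gamma$ for all coefficients, for any $\gamma<\alpha\wedge1$, where $\ep^\alpha$ is the size of an unknown nuisance drift. The results cover nonlinear interactions and every lag satisfying a no-aliasing condition. Fitting all nodes jointly is essential: recovering the parents of a node from its own output needs $(\log p)^{1-o(1)}$ such runs, even without noise.
\end{abstract}

\section{Introduction}

Large interacting systems, such as gene circuits, are often studied by preparing a state, waiting, and reading the new state once. A reading returns one number per component and may be accurate, but each run is costly. The basic question is how many runs are needed to learn which components interact.

Network stochastic differential equations give a model for such data. Iafrate, Yoshida and Iacus \cite{IYI} studied them when the noise vanishes and the dimension diverges. Their principal model has the form
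\[
dX^i_t=\Big(\underbrace{\sum_{j}\theta^{ij}\psi^{ij}(X^i_t,X^j_t)}_{\text{interactions}}
+\underbrace{\ep^\alpha V^i_t}_{\text{nuisance}}\Big)dt+\sigma^i_t\,dw^i_t,\qquad i=1,\dots,p,
\]
with known functions $\psi^{ij}$, an unknown sparse matrix $\theta$, and an unknown volatility of order $\ep$. They fit the noiseless equation by minimum distance. The error is then governed by an \emph{identifiability gap}, the smallest change in the noiseless output that a given change in $\theta$ can produce. They show that one run may fail, and they bound the gap for $n$ continuously observed runs by an expansion at time zero. Their conditions require $n$ to grow like a power of $1/\ep$. They give rates $\ep^\gamma$ with $\gamma<(\alpha\wedge1)/4$, and graph recovery for $p=o(\ep^{-1/2})$.

Here we find the true number of runs for graphs of bounded degree. Each run is observed only at times $0$ and $T$, where $T$ does not depend on $p$ or $\ep$, so velocities are not available.

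The main result determines the gap $g(\nu)$ between the true parameter and all parameters at distance at least $\nu$. For random initial values near a base point, and for all $n$ larger than a constant,
\begin{equation}\label{eq:intro}
g(\nu)\ge c\,p^{-C/n}\,\nu
\end{equation}
with high probability. No design does better, except for the values of the constants. It follows that the number of runs needed for exact graph recovery is
\begin{equation}\label{eq:count}
n\asymp 1+\frac{\log p}{\log(1/\ep)}
\end{equation}
throughout the range $\log p\le1/\ep$. In the polynomial regime of \cite{IYI} this number is \emph{bounded}. A constant number of observations per node then gives the whole graph, and any rate $\ep^\gamma$ with $\gamma<\alpha\wedge1$ in the maximum norm. Neither a penalty nor a second stage is needed.

The difficulty comes from the fixed lag. With velocities, the problem splits into $p$ sparse regressions, for which a count like \eqref{eq:count} is familiar. At a fixed lag, each output depends on the coefficients of all ancestors of the node. A wrong edge can therefore be hidden by small changes upstream, and there are far more such changes than runs. We prove that this defeats every method that treats the outputs one at a time. To obtain \eqref{eq:intro} one must show that each upstream degree of freedom violates a new constraint somewhere else, at every scale. We attach to each alternative parameter a weighted set of rows of its Jacobian. The log-determinant of these rows bounds both the entropy of the alternative and, $n$ times over, the logarithm of its chance of fitting the data.

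A last result concerns exact data and initial values that need not be close to each other. For analytic interactions of degree $k$ and a short fixed lag, $2k+4$ generic runs identify the network, whatever its size.

Several strands of earlier work bear on this problem. Minimum-distance estimation for small diffusions is developed in \cite{Ku}. Sontag \cite{So} proved that $2r+1$ generic exact experiments identify an analytic model with $r$ parameters. Here $r$ is of order $kp$, and we replace it by the degree and add stability. The high-dimensional guarantees known to us grow at least like $\log p$. This is so for the observation time of a stationary linear SDE \cite{BIM}, and for the number of short bursts with velocity information \cite{STW}. In the linear case our data are products of $e^{T\theta}$ with vectors. Park and Nakatsukasa \cite{PN} treat such products by compressed sensing in each row, with logarithmically many products and an error set by the discarded tail of the row. Known sparsity patterns are treated in \cite{MR}, and the limits of static sparse regression in \cite{Wa}.

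Our proofs borrow ridge leverage scores \cite{EM} and their log-determinant potential \cite{CMP}, decay estimates for functions of sparse matrices \cite{BR}, exponential weights \cite{CT}, and the comparison of sparse matrices with tangent spaces to low-rank matrices \cite{CSPW}. The new ingredient is the adaptive choice of weights, together with the multiscale covering that it permits.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:error} reduces estimation to the gap. Section~\ref{sec:ident} states the bound on the gap and its consequences. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:proofs} all proofs.

\section{Network SDE Model}\label{sec:model}

Write $[p]=\{1,\dots,p\}$, with $p\ge2$. For vectors and matrices, $|\cdot|_\infty$ is the largest absolute entry and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $B$, $B_i$ is its $i$th row and $B_M$ is the submatrix of rows in $M$. We fix an integer $k\ge1$ and constants $K\ge1$ and $T,\alpha>0$.

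For $\theta\in\R^{p\times p}$ and known functions $b^i,\psi^{ij}$, put
\[
f^i_\theta(x)=b^i(x_i)+\sum_{j\in[p]}\theta^{ij}\psi^{ij}(x_i,x_j).
\]
The graph of $\theta$ is $\supp\theta=\{(i,j):\theta^{ij}\ne0\}$. The $n$ runs are continuous adapted processes with
\begin{equation}\label{eq:sde}
dX^{m,i}_t=\big\{f^i_{\theta^*}(X^m_t)+\ep^\alpha V^{m,i}_t\big\}dt+\sigma^{m,i}_t\,dw^{m,i}_t,
\qquad X^m_0=x^m,\qquad m\in[n].
\end{equation}
The $w^{m,i}$ are independent Wiener processes, $\ep\in(0,1)$, and $|x^m|_\infty\le2K$. The data are the pairs $(x^m,X^m_T)$. The following conditions are in force throughout.

\begin{itemize}
\item[(A1)] The functions $b^i,\psi^{ij}$ are of class $C^3$. Their values at the origin and their derivatives of orders one to three are bounded by $K$.
\item[(A2)] The processes $V,\sigma$ are progressively measurable, and
$|V^{m,i}_t|\vee\ep^{-1}|\sigma^{m,i}_t|\le K(1+|X^m_t|_\infty)$.
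\item[(A3)] $\theta^*$ lies in a known closed set $\Theta$. Every $\theta\in\Theta$ has at most $k$ nonzero entries in each row and each column, and their absolute values lie in $[1/K,K]$.
\end{itemize}

We call the largest set allowed by (A3) the \emph{full class}. Constants $c,C,C_1,\dots$ depend only on the constants in the assumptions in force. They never depend on $p$, $n$, $\ep$ or $\theta^*$.

\begin{example}\label{ex:models}
Linear networks have $b^i=0$ and $\psi^{ij}=x_j$. Neural rate networks have $b^i=-x_i$ and $\psi^{ij}=\tanh x_j$. Networks of identical Kuramoto oscillators have $b^i=0$, $\psi^{ij}=\sin(x_j-x_i)$ and $\theta^{ii}=0$.
\end{example}

\paragraph{Measurement model.}
Following \cite{IYI}, inference uses the equation $\dot z=f_\theta(z)$, from which nuisance and noise have been removed. We write $F_\theta(x)$ for its solution at time $T$ started from $x$.

\section{Error bound for the minimum distance estimator}\label{sec:error}

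Let $\widehat\theta$ be a measurable minimizer over $\Theta$ of
\[
\max_{m\in[n]}|X^m_T-F_\theta(x^m)|_\infty .
\]
This is the maximum-norm contrast of \cite{IYI}, restricted to the terminal time. Its identifiability gap is
\[
g(\nu)=\inf_{\theta\in\Theta:\ |\theta-\theta^*|_\infty\ge\nu}\ \max_{m\in[n]}|F_\theta(x^m)-F_{\theta^*}(x^m)|_\infty .
\]
Observing further times can only enlarge the gap. The next lemma is the form of \cite[Theorem~3.3]{IYI} that we need.

\begin{lemma}\label{lem:error}
Put $\mathsf r_\ep=\ep^\alpha+\ep\sqrt{\log(np/\ep)}$. There is $C_0$ such that, whenever $C_0\mathsf r_\ep<1$,
\[
P\big[|\widehat\theta-\theta^*|_\infty\ge\nu\big]\le2\ep+P\big[g(\nu)\le2C_0\mathsf r_\ep\big]\qquad(\nu>0).
\]
\end{lemma}
\noindent See Section~\ref{pf:error} for the proof.

\paragraph{Locality.}
Fix a base point $\bar x$ with $|\bar x|_\infty\le K$, and let $\Psi(\theta)=DF_\theta(\bar x)$ be the Jacobian with respect to the initial value. A \emph{host graph} is an undirected graph $H$ on $[p]$ with degrees at most $4k$. Its distance is denoted by $d$. It \emph{carries} $\theta$ if $\theta^{ij}=0$ whenever $d(i,j)>1$. Any two elements of $\Theta$ are carried by the union of their graphs. A weight vector $\omega\in[0,\infty)^p$ is \emph{$a$-regular} if $\omega_i\le e^a\omega_j$ for all adjacent $i,j$. We always write $W=\diag(\omega)$.

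\begin{lemma}\label{lem:local}
There is $C_1\ge1$ with the following properties. Let $H$ carry $\theta,\theta'\in\Theta$, and put $u=\theta-\theta'$.
\begin{itemize}
\item[(i)] If $\omega$ is $1$-regular, then $E=W(\Psi(\theta)-\Psi(\theta'))$ satisfies
\[
|E_{ij}|\le C_1(8k)^{-d(i,j)}|Wu|_\infty .
\]
Hence the absolute row and column sums of $E$, and $\|E\|$, are at most $2C_1|Wu|_\infty$. If only entries with $d(i,j)>R$ are kept, for an integer $R$, they are at most $2^{-R}C_1|Wu|_\infty$.
\item[(ii)] If $|x-\bar x|_\infty,|x'-\bar x|_\infty\le\varsigma\le1$, then $G=F_\theta-F_{\theta'}$ satisfies
\[
|G(x)-G(x')-DG(\bar x)(x-x')|_\infty\le C_1\varsigma^2|u|_\infty .
\]
\end{itemize}
\end{lemma}
\noindent See Section~\ref{pf:local} for the proof.

\section{Identifiability and consistency under repeated measurements}\label{sec:ident}

\subsection{Repeated measurements at a fixed lag}

The runs start from random perturbations of the base point.
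\begin{itemize}
\item[(D)] $x^m=\bar x+\varsigma\xi^m$, where $0<\varsigma\le1$. The coordinates $\xi^m_i$ are independent, take values in $[-1,1]$, and have densities bounded by $K$.
\end{itemize}
A condition on the lag is unavoidable, because different drifts can have the same flow at time $T$. This is the aliasing problem \cite{Ph}. We exclude it as follows.
\begin{itemize}
\item[(L)] There are $a\in(0,1]$ and $c_0>0$ such that
\[
\|W(\Psi(\theta)-\Psi(\theta'))\|\ge c_0|W(\theta-\theta')|_\infty
\]
whenever a host graph carries $\theta,\theta'\in\Theta$ and $\omega$ is $a$-regular on it.
\end{itemize}
For constant weights, (L) says that all $p^2$ entries of the Jacobian together determine $\theta$ stably. The weights make this property local. The condition involves neither $n$ nor the random design.

To verify it, call a point $x$ \emph{nondegenerate} if
$\big|\frac{\partial}{\partial x_j}[\psi^{ij}(x_i,x_j)]\big|\ge1/K$
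for every pair $(i,j)$ in the support of some element of $\Theta$.

\begin{lemma}\label{lem:lag}
Let $\bar x$ be nondegenerate. Then (L) holds in each of the following cases.
\begin{itemize}
\item[(i)] $T\le T_0$, where $T_0>0$ depends only on $k$ and $K$.
\item[(ii)] For some constant $\varpi<2\pi$ and all $\theta\in\Theta$, we have $f_\theta(\bar x)=0$ and
$T\|Df_\theta(\bar x)-Df_\theta(\bar x)^\top\|\le\varpi$.
\end{itemize}
\end{lemma}
\noindent See Section~\ref{pf:lag} for the proof.

\begin{example}
In the three models of Example~\ref{ex:models}, the origin is a nondegenerate equilibrium. If $\Theta$ consists of symmetric matrices, (L) thus holds for \emph{every} $T$. The constant $2\pi$ is sharp: the linear systems with matrices $\pm\frac\pi T\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have the same flow at time $T$.
\end{example}

\subsection{The identifiability gap}

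We can now state the main theorem.

\begin{theorem}\label{thm:gap}
Assume (D) and (L). There is a constant $C_*$ such that, if
\begin{equation}\label{eq:balance}
n\ge C_*,\qquad \varsigma\le\delta\le C_*^{-1}p^{-C_*/n},
\end{equation}
then for every $\theta^*\in\Theta$ and $\nu\in(0,1]$,
\[
P\big[g(\nu)<\varsigma\delta\nu\big]\le\log_2(4K/\nu)\,\delta^{n/72}.
\]
If all $b^i$ and $\psi^{ij}$ are affine, the requirement $\varsigma\le\delta$ can be replaced by $\delta>0$.
\end{theorem}
\noindent See Section~\ref{pf:gap} for the proof. The choice $\varsigma=\delta=C_*^{-1}p^{-C_*/n}$ gives \eqref{eq:intro}. The gap is thus polynomially small for bounded $n$, and of constant order for $n$ of order $\log p$.

Randomness enters the proof only through the next lemma. For a matrix $B$, put
\[
\Lambda(B)=\tfrac12\log\det(I+B^\top B).
\]

\begin{lemma}\label{lem:ball}
Let $v$ have independent coordinates with densities bounded by $K$. For every $c_1\in(0,1]$ there is $\eta>0$, depending only on $c_1$ and $K$, such that
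\[
P\big[|Bv|_\infty\le\eta\big]\le e^{-\Lambda(B)/2}
\]
for every matrix $B$ with at most $\Lambda(B)/c_1$ rows.
\end{lemma}
\noindent See Section~\ref{pf:ball} for the proof.

\subsection{Convergence rates and graph recovery}

Now let $p$, $\Theta$ and the model depend on $\ep$, with the constants in the assumptions fixed.

\begin{theorem}\label{thm:rates}
Assume (D) and (L). The following hold as $\ep\to0$, uniformly in $\theta^*\in\Theta$.
\begin{itemize}
\item[(i)] (Bounded number of runs.) Let $p=O(\ep^{-l})$ for some $l>0$. Let $\varsigma=\ep^{\beta/2}$, where $\beta,\gamma>0$ and $\gamma+\beta/2<\alpha\wedge1$. There is $n_0$, independent of $\ep$, such that for every fixed $n\ge n_0$,
\[
\ep^{-\gamma}|\widehat\theta-\theta^*|_\infty\to0\ \text{ in probability},\qquad
P\big[\supp\widehat\theta=\supp\theta^*\big]\to1 .
\]
For affine models $\beta=0$ is allowed.
\item[(ii)] (General dimension.) Let $\log p\le1/\ep$ and $\varsigma=\ep^{(\alpha\wedge1)/5}$. Then $P[\supp\widehat\theta=\supp\theta^*]\to1$ for
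\[
n=\Big\lceil\frac{10C_*}{\alpha\wedge1}\Big(1+\frac{\log p}{\log(1/\ep)}\Big)\Big\rceil .
\]
\end{itemize}
\end{theorem}
\noindent See Section~\ref{pf:rates} for the proof.

\subsection{Exact measurements}

Without noise the initial values need not be close to each other, and the number of runs is explicit.

\begin{theorem}\label{thm:exact}
Let $b^i,\psi^{ij}$ be real analytic, and let $\mathcal X\subset[-K,K]^p$ be an open set of nondegenerate points. There is $T_1>0$, depending only on $k$ and $K$, such that the following holds for $T\le T_1$ and $n\ge2k+4$. For every $\theta^*\in\Theta$ and almost every $(x^1,\dots,x^n)\in\mathcal X^n$, the only $\theta\in\Theta$ with $F_\theta(x^m)=F_{\theta^*}(x^m)$ for all $m$ is $\theta^*$.
\end{theorem}
\noindent See Section~\ref{pf:exact} for the proof.

\section{Lower bounds}\label{sec:lower}

Let $\Gamma\ge2$ be the number of different graphs in $\Theta$. For the full class,
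\begin{equation}\label{eq:Gamma}
\log\Gamma\ge(1-o(1))\,kp\log p\qquad(p\to\infty).
\end{equation}
To see this, fill a $k\times k$ array of blocks with permutation matrices of size $\lfloor p/k\rfloor$. The same construction on bipartite graphs gives half this bound for the symmetric matrices with zero diagonal.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] For every law of $(x^1,\dots,x^n)$ there is $\theta^*\in\Theta$ such that
$P\big[g(1/K)\le C\,\Gamma^{-1/(np)}\big]\ge1/2$.
\item[(ii)] Let $V=0$ and $\sigma=\ep$, and allow each $x^m$ to depend on the data from the earlier runs. Then every graph estimator $\widehat{\mathcal E}$ satisfies
\[
\sup_{\theta^*\in\Theta}P\big[\widehat{\mathcal E}\ne\supp\theta^*\big]\ge1-\frac{np\log(C/\ep)+\log2}{\log\Gamma}.
\]
\end{itemize}
\end{theorem}
\noindent See Section~\ref{pf:lower} for the proof. By \eqref{eq:Gamma}, part (i) bounds the gap by $Cp^{-c/n}$, which matches Theorem~\ref{thm:gap}. Part (ii) and Theorem~\ref{thm:rates}(ii) give \eqref{eq:count}.

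The last theorem shows that the outputs cannot be treated separately. In it, all initial values are known, but only the output of node $1$ is used.

\begin{theorem}\label{thm:node}
Consider the linear model and the full class with $k,K\ge2$. Assume (D) with $\bar x=0$ and $\xi^m_i$ uniform on $[-1,1]$. There is $c>0$ such that the following holds if $p$ is large, $n\ge3$, and
\[
n\log n\,\log\log n\le c\log p .
\]
For some $\theta^*\in\Theta$, with probability at least $1/2$, there is $\theta\in\Theta$ in which node $1$ has different parents and yet $F^1_\theta(x^m)=F^1_{\theta^*}(x^m)$ for all $m$.
\end{theorem}
\noindent See Section~\ref{pf:node} for the proof.

\begin{remark}
Some of our hypotheses are stronger than those of \cite{IYI}, which allow Lipschitz interactions, slowly growing degrees and dependent initial values. We have not optimized the dependence of $C_*$ on $k$. For nonlinear models with noise and bounded $n$, our design has a small spread $\varsigma$, and we do not know whether a spread of order one would do. Finally, $\widehat\theta$ is a global minimizer, and we claim no efficient algorithm for it.
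\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gap}}\label{pf:gap}

We first fix constants, in this order. Choose an integer $R$, and then $\kappa\in(0,1]$, such that
\begin{equation}\label{eq:kappa}
2^{-R}C_1+8C_1(4k+1)^R\kappa\le c_0/2 .
\end{equation}
Put $c_1=a\kappa^2/4$ and take $\eta$ from Lemma~\ref{lem:ball}. Choose $\lambda\ge1$ with $5C_1e^{-\lambda}\le\eta$.

Set $L=\frac13\log(1/\delta)$, $n'=\lfloor n/2\rfloor$, and $v^m=\xi^{2m}-\xi^{2m-1}$ for $m\in[n']$. The coordinates of the $v^m$ are independent, are bounded by $2$, and have densities bounded by $K$. By \eqref{eq:balance}, taking $C_*$ large makes $L$, $n'$ and $n'L/\log p$ larger than any given constant.

For $\nu>0$ define
\[
\Theta_\nu=\{\theta\in\Theta:\nu\le|\theta-\theta^*|_\infty\le2\nu\},\qquad
\Delta(\theta)=\nu^{-1}(\Psi(\theta)-\Psi(\theta^*)).
\]
Steps 1 to 5 prove that
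\begin{equation}\label{eq:linear}
P\Big[\exists\,\theta\in\Theta_\nu:\ \max_{m\in[n']}|\Delta(\theta)v^m|_\infty\le e^{-2L}\Big]\le e^{-n'L/8}.
\end{equation}
We may assume $\nu\le2K$, since otherwise $\Theta_\nu$ is empty. Steps 1 to 4 are deterministic, and all choices in them follow a fixed rule.

\paragraph{Step 1. Roots.}
Fix $\theta\in\Theta_\nu$, write $\Delta=\Delta(\theta)$, and let the host graph $H$ be the union of the graphs of $\theta$ and $\theta^*$. Lemma~\ref{lem:local} gives $\|\Delta\|\le4C_1$. Let $S$ consist of the rows in which the two supports differ, together with one row attaining $|\theta-\theta^*|_\infty$. By (A3), each row of $(\theta-\theta^*)/\nu$ indexed by $S$ has an entry of absolute value at least $1/(2K^2)$.

For $i\in S$, apply (L) with $\omega_l=e^{-a\,d(i,l)}$. This gives $\|W\Delta\|\ge c_0/(2K^2)$. The rows $l$ with $d(i,l)>R_0$ contribute at most $4C_1e^{-aR_0}$ to this norm. The remaining entries $(l,j)$ with $d(l,j)>R_0$ contribute at most $2^{1-R_0}C_1$. Only boundedly many entries are left. So for a large constant $R_0$ there are $c_2>0$ and nodes $l_i,j_i$, within distance $2R_0$ of $i$, with $|\Delta_{l_ij_i}|\ge2c_2$.

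Take a maximal subset $S'\subset S$ whose mutual distances exceed a large constant $R_1$. Its size $s\ge1$ satisfies $|S|\le Cs$. The off-diagonal part of the matrix $(\Delta_{l_ij_{i'}})_{i,i'\in S'}$ has norm at most $2^{1+4R_0-R_1}C_1\le c_2$. We call $M_\circ=\{l_i:i\in S'\}$ the set of \emph{roots}. Then $\Delta_{M_\circ}$ has $s$ singular values that are at least $c_2$. For large $L$,
\begin{equation}\label{eq:root}
\Lambda(e^L\Delta_{M_\circ})\ge sL/2 .
\end{equation}
The graph $H$ is determined by $S$ and the supports of the rows of $\theta$ in $S$. Hence, for given $s$, the pair $(H,M_\circ)$ takes at most $p^{Cs}$ values.

\paragraph{Step 2. Marking rows.}
A \emph{marking} is a rooted forest on a set $M\subset[p]$, with root set $M_\circ$, in which each non-root is at finite $H$-distance from its predecessor. Its \emph{length} $\ell$ is the sum of these distances. For $l\in M$, $\dep(l)$ is their sum along the path from $l$ to its root. At \emph{level} $t$, the marking defines the weights
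\begin{equation}\label{eq:weights}
\omega_i=\exp\Big\{t-\min_{l\in M}\Big(\frac a2\dep(l)+a\,d(l,i)\Big)\Big\}.
\end{equation}
They are $a$-regular and equal $e^t$ on $M_\circ$. They also satisfy $\omega_i\le e^{t-a\,d(i,M_\circ)/2}$. With $B=W\Delta$, define the leverage of row $i$ at scale $\rho$ by
\[
\tau_i(\rho)=B_i(\rho^2I+B_M^\top B_M)^{-1}B_i^\top .
\]
The marking is \emph{saturated} at level $t$ if $\tau_i(1)\le\kappa^2$ for all $i\notin M$.

If it is not saturated, take $i\notin M$ with $\tau_i(1)>\kappa^2$, and attach it to a node $l$ attaining the minimum in \eqref{eq:weights}. The length grows by $d=d(l,i)\ge1$. No weight decreases, and $\omega_i$ is multiplied by $e^{ad/2}$. By the determinant formula for a rank-one update, $\Lambda(B_M)$ grows by at least
\begin{equation}\label{eq:gain}
\tfrac12\log(1+\kappa^2e^{ad})\ge\frac{\kappa^2}{2(1+\kappa^2)}\,ad\ge c_1d,
\end{equation}
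where the first inequality follows from convexity in $d$. This is the purpose of the two slopes in \eqref{eq:weights}: locating a row at distance $d$ costs $O(d)$ bits, and marking it gains a comparable amount.

Start from $M=M_\circ$ and add nodes until the marking is saturated at level $L$. Raise the level by $\lambda$ and continue in the same way. Do this for the levels
\[
t_r=L+r\lambda\le2L,\qquad 0\le r\le r_1=\lfloor L/\lambda\rfloor .
\]
Let $M_r$, $\ell_r$, $W_r$ and $\Lambda_r=\Lambda((W_r\Delta)_{M_r})$ refer to the saturated marking at level $t_r$. Raising the level does not decrease $\Lambda$. So \eqref{eq:root} and \eqref{eq:gain} give
\begin{equation}\label{eq:budget}
\Lambda_r\ge sL/2+c_1\ell_r,\qquad |M_r|\le s+\ell_r\le\Lambda_r/c_1 .
\end{equation}

\paragraph{Step 3. Choice of a level.}
When $i$ is added,
\[
\kappa<\|B_i\|\le4C_1e^{2L-a\,d(i,M_\circ)/2}.
\]
All marked nodes are thus within distance $CL$ of the roots, and $|M_{r_1}|\le se^{CL}$. Hadamard's inequality then gives $\Lambda_{r_1}\le se^{CL}$, with a larger $C$. Also $\Lambda_0\ge s$ and $r_1\ge L/(2\lambda)$. Hence some $r\in[r_1]$ satisfies
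\begin{equation}\label{eq:doubling}
\Lambda_r\le C\Lambda_{r-1}.
\end{equation}
Put $q=\lceil\Lambda_{r-1}\rceil$. By \eqref{eq:budget} and \eqref{eq:doubling},
\begin{equation}\label{eq:q}
sL\le2q,\qquad \Lambda_r+\ell_r+|M_r|\le Cq .
\end{equation}

The \emph{type} of $\theta$ consists of $H$, $M_\circ$, $r$, $q$, and the saturated markings at levels $t_{r-1}$ and $t_r$. Given $H$ and $M_\circ$, a marking can be encoded by a depth-first traversal. Use one of $4k$ letters for each step along a geodesic to the next node, one letter for ``mark this node'', and one for ``go back''. The word has length at most $\ell+2|M|$. With Step 1 and \eqref{eq:q}, the number of types with a given $q$ is therefore at most
\begin{equation}\label{eq:types}
\exp\{Cq(1+L^{-1}\log p)\}.
\end{equation}

\paragraph{Step 4. Covering a type.}
Fix a type. Its members share $H$, $W=W_r$ and $M=M_r$. Write
\[
B(\theta)=W\Delta(\theta),\qquad \dist(\theta,\theta')=\nu^{-1}|W(\theta-\theta')|_\infty .
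\]
By (L) and Lemma~\ref{lem:local},
\begin{equation}\label{eq:bilip}
c_0\dist(\theta,\theta')\le\|B(\theta)-B(\theta')\|\le2C_1\dist(\theta,\theta').
\end{equation}
We claim that the type can be split into at most $e^{Cq}$ pieces of diameter at most $1$. Its own diameter is at most $4e^{2L}\le2^{j_0}$, for an integer $j_0\le Cq$.

For a member $\theta$, let $\mu_l$ be the singular values of $B(\theta)_M$. For $j\in[j_0]$ put
\[
N_j=\sum_l\frac{\mu_l^2}{4^j+\mu_l^2}=\sum_{i\in M}\tau_i(2^j),\qquad
\mathcal I_j=\{i\in[p]:\tau_i(2^j)>\kappa^2\}.
\]
Leverages decrease with the scale, and the marking is saturated. Hence $M\supset\mathcal I_1\supset\mathcal I_2\supset\cdots$ and $|\mathcal I_j|\le N_j/\kappa^2$. Moreover,
\[
\sum_{j\ge1}\frac{\mu^2}{4^j+\mu^2}\le\frac1{\log4}\int_1^\infty\frac{\mu^2}{y+\mu^2}\,\frac{dy}{y}=\frac{\log(1+\mu^2)}{\log4},
\]
so that
\begin{equation}\label{eq:sumN}
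\sum_{j\in[j_0]}\lceil N_j\rceil\le j_0+2\Lambda_r\le Cq .
\end{equation}
The nested sets are specified by giving, for each $i\in M$, the number of them that contain $i$. Thus the list $(\mathcal I_j,\lceil N_j\rceil)_{j\in[j_0]}$ is encoded by at most $Cq$ nonnegative integers with sum at most $Cq$. It takes at most $e^{Cq}$ values. We first split the type according to this list.

Now let $\mathcal P$ be a piece on which the list is constant and whose diameter is at most $\rho=2^j$, where $j\in[j_0]$. We split it into at most $\exp(C\lceil N_j\rceil)$ pieces of diameter at most $\rho/2$. Doing so for $j=j_0,\dots,1$ proves the claim, by \eqref{eq:sumN}.

Choose $\bar\theta\in\mathcal P$, write $\bar B=B(\bar\theta)$, and put
\[
Q=\bar B_M^\top\bar B_M(\rho^2I+\bar B_M^\top\bar B_M)^{-1},\qquad
\mathcal J=\{l:Q_{ll}>\kappa^2\}.
\]
Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\lceil N_j\rceil$, so $|\mathcal J|\le\lceil N_j\rceil/\kappa^2$. For $l\notin\mathcal J$, let $e_l$ be the coordinate vector and let $y=(I-Q)e_l$. Since $Q^2\preceq Q$ and $\mu\rho^2/(\rho^2+\mu^2)\le\rho/2$,
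\[
\|y\|\le1,\qquad\|y-e_l\|\le\kappa,\qquad\|\bar B_My\|\le\rho/2 .
\]
By \eqref{eq:bilip}, $\|B(\theta)_My\|\le\frac52C_1\rho$ for every $\theta\in\mathcal P$. For $i\notin\mathcal I_j$, the Cauchy--Schwarz inequality then gives
\[
|B(\theta)_iy|^2\le\tau_i(\rho)\big(\rho^2\|y\|^2+\|B(\theta)_My\|^2\big)\le(3C_1\kappa\rho)^2 .
\]
Consequently, for $\theta,\theta'\in\mathcal P$ and $E=B(\theta)-B(\theta')$,
\begin{equation}\label{eq:pinned}
|E_{il}|\le|E_iy|+\|E\|\,\|y-e_l\|\le8C_1\kappa\rho\qquad(i\notin\mathcal I_j,\ l\notin\mathcal J).
\end{equation}

There are at most $C\lceil N_j\rceil$ pairs $(i,l)$ with $d(i,l)\le R$ for which $i\in\mathcal I_j$ or $l\in\mathcal J$. For each of them, $B(\theta)_{il}$ stays in an interval of length $C_1\rho$ as $\theta$ ranges over $\mathcal P$. Cut each interval into $\lceil1/\kappa\rceil$ equal parts, and split $\mathcal P$ accordingly. Within a new piece, the bound \eqref{eq:pinned} holds for all pairs with $d(i,l)\le R$. Lemma~\ref{lem:local} controls the other pairs, so by \eqref{eq:kappa},
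\[
\|E\|\le8C_1(4k+1)^R\kappa\rho+2^{-R}C_1\rho\le c_0\rho/2 .
\]
By \eqref{eq:bilip}, the new pieces have diameter at most $\rho/2$. The claim follows.

\paragraph{Step 5. Union bound.}
Choose a representative $\bar\theta$ of each final piece. Suppose that a member $\theta$ of the piece has $|\Delta(\theta)v^m|_\infty\le e^{-2L}$ for all $m$. The weights are at most $e^{2L}$, so $|B(\theta)v^m|_\infty\le1$. The bound on row sums in Lemma~\ref{lem:local} gives $|B(\bar\theta)v^m|_\infty\le1+4C_1\le5C_1$. Since $W_{r-1}\le e^{-\lambda}W_r$,
\[
\big|(W_{r-1}\Delta(\bar\theta))_{M_{r-1}}v^m\big|_\infty\le\eta\qquad(m\in[n']).
\]
The matrix here is deterministic. Its value of $\Lambda$ exceeds $q-1$, and by \eqref{eq:budget} it satisfies the hypothesis of Lemma~\ref{lem:ball}. The last event therefore has probability at most $e^{-n'(q-1)/2}$. By \eqref{eq:q}, \eqref{eq:types} and Step 4, the left side of \eqref{eq:linear} is at most
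\[
\sum_{q\ge L/2}\exp\Big\{Cq\Big(1+\frac{\log p}{L}\Big)-\frac{n'(q-1)}2\Big\}
\le\sum_{q\ge L/2}e^{-n'q/3}\le e^{-n'L/8},
\]
provided that $C_*$ is large. This proves \eqref{eq:linear}.

\paragraph{Step 6. Return to the flow.}
Apply \eqref{eq:linear} with $\nu'=2^j\nu$ for all integers $j\ge0$ such that $\nu'\le2K$. There are at most $\log_2(4K/\nu)$ of them, and $e^{-n'L/8}\le\delta^{n/72}$. Suppose that none of these exceptional events occurs. Any $\theta\in\Theta$ with $|\theta-\theta^*|_\infty\ge\nu$ lies in one of the sets $\Theta_{\nu'}$. Let $G=F_\theta-F_{\theta^*}$. Since $x^{2m}-x^{2m-1}=\varsigma v^m$, Lemma~\ref{lem:local}(ii) gives
\[
2\max_{m\in[n]}|G(x^m)|_\infty\ge\varsigma\nu'\big(\delta^{2/3}-2C_1\varsigma\big)\ge2\varsigma\delta\nu ,
\]
because $\varsigma\le\delta\le1/C_*$. For affine models $G$ is affine, and the term $2C_1\varsigma$ is absent. \qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}

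By (A3), two elements of $\Theta$ at distance less than $1/K$ have the same support. Put $\alpha'=\alpha\wedge1$.

For (i), choose $0<\gamma'<\alpha'-\gamma-\beta/2$, with $\gamma'\le\beta/2$ unless the model is affine. Put $\delta=\ep^{\gamma'}$. If $n>C_*(1\vee l/\gamma')$, Theorem~\ref{thm:gap} applies for small $\ep$. Take $\nu=\nu_0\ep^\gamma$ with any fixed $\nu_0>0$. Then $\mathsf r_\ep=o(\varsigma\delta\nu)$ and $\log_2(4K/\nu)\delta^{n/72}\to0$. Lemma~\ref{lem:error} gives both claims.

For (ii), take $\delta=\varsigma=\ep^{\alpha'/5}$ and $\nu=1/K$. We have $p^{C_*/n}\le\ep^{-\alpha'/10}$, so \eqref{eq:balance} holds for small $\ep$. Also $\mathsf r_\ep\le C\ep^{\alpha'/2}=o(\varsigma\delta)$. The conclusion follows in the same way. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}

We use the estimates \eqref{eq:short} and \eqref{eq:nondeg} below, and the notation $\phi_u=f_u-f_0$. Fix a support $\mathcal E$ that occurs in $\Theta$. Let $\theta\ne\theta^*$ range over the matrices supported in $\mathcal E$ with $|\theta|_\infty<2K$, and put $G(\theta,x)=F_\theta(x)-F_{\theta^*}(x)$. For small $T$, the two estimates show that $D_xG(\theta,x)\ne0$ for all $x\in\mathcal X$.

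Given positive integers $s_1,\dots,s_n$, consider the set of $(\theta,x^1,\dots,x^n)$ with
\[
G(\theta,x^m)=0,\qquad\operatorname{rank}D_xG(\theta,x^m)=s_m\qquad(m\in[n]).
\]
It is semianalytic, and every semianalytic set is a countable union of analytic submanifolds \cite[Section~2]{BM}. Suppose that the theorem fails. By Sard's theorem, for some $\mathcal E$ and some ranks, one of these submanifolds has a tangent space $\mathcal T$ that projects onto the space $\R^{np}$ of initial values. We work at this point and assume that $s_1$ is the smallest rank.

Let $\mathcal U$ be the space of all $u$ such that $(u,0,y^2,\dots,y^n)\in\mathcal T$ for some $y^2,\dots,y^n$. Every choice of the $y^m$ occurs, and $\partial_\theta G(\theta,x^m)u=-D_xG(\theta,x^m)y^m$. Therefore
\[
\dim\mathcal U\ge s_2+\dots+s_n\ge(n-1)s_1 .
\]

Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $D_xG(\theta,x^1)$. The map $\Pi Y=Y-(I-P)Y(I-Q)$ is an orthogonal projection for the Frobenius norm. Its range is the tangent space to the matrices of rank $s_1$. The rank is constant on the submanifold, so $\Pi$ fixes $\partial_\theta DF_\theta(x^1)[u]$ for every $u\in\mathcal U$. By \eqref{eq:short} and \eqref{eq:nondeg}, the map $u\mapsto Y_u=D\phi_u(x^1)$ is injective, and
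\[
\|Y_u-\Pi Y_u\|_F\le CT\|Y_u\|_F\qquad(u\in\mathcal U),
\]
where $C$ depends only on $k$ and $K$.

Each $Y_u$ is supported in the union $\mathcal E'$ of $\mathcal E$ and the diagonal. Extend an orthonormal basis of $\{Y_u:u\in\mathcal U\}$ to one of all matrices supported in $\mathcal E'$. Taking the trace of $\Pi$ over this space gives
\[
(1-C^2T^2)\dim\mathcal U\le\sum_{(i,j)\in\mathcal E'}\|\Pi(e_ie_j^\top)\|_F^2\le\sum_{(i,j)\in\mathcal E'}(P_{ii}+Q_{jj})\le2(k+1)s_1 .
\]
Thus $(1-C^2T^2)(n-1)\le2k+2$ for small $T$. This is impossible if $n\ge2k+4$ and $T_1$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Choose one parameter for each of the $\Gamma$ graphs, and draw $\theta^*$ uniformly among them.

For (i), the vectors $(F_\theta(x^m))_{m\in[n]}$ lie in a cube $[-C,C]^{np}$. Cut each side into $\lfloor(\Gamma/2)^{1/(np)}\rfloor$ equal parts. There are at most $\Gamma/2$ cells, so at least half of the chosen parameters share a cell with another one. For each of these, $g(1/K)\le C\,\Gamma^{-1/(np)}$. Averaging over the design proves (i).

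For (ii), let $h$ denote differential entropy. Gronwall's inequality gives $E|X^{m,i}_T|^2\le C$, so $h(X^m_T)\le Cp$. We next bound the conditional entropy from below. Since $\|Df_\theta\|\le C$, there is a constant $t_*\in(0,T]$ such that the propagator $J_{t,T}$ of the equation linearized along any path satisfies $\|J_{t,T}-I\|\le1/2$ for $t\ge T-t_*$.

Condition on $\theta^*$, the earlier runs and $x^m$. Condition also on $w^m$ up to time $T-t_*$ and on its bridge over $[T-t_*,T]$. Then $X^m_T$ is a function of the independent Gaussian increment $w^m_T-w^m_{T-t_*}$. The derivative of this function is $\ep t_*^{-1}\int_{T-t_*}^TJ_{t,T}\,dt$, which is within $\ep/2$ of $\ep I$. So the function is injective, with Jacobian determinant at least $(\ep/2)^p$. The conditional entropy of $X^m_T$ is therefore at least $p\log(c\ep)$.

Given the earlier data, $x^m$ carries no information on $\theta^*$. By the chain rule, the mutual information between $\theta^*$ and all the data is at most $np\log(C/\ep)$. Fano's inequality proves (ii). \qed

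\subsection{Proof of Theorem \ref{thm:node}}\label{pf:node}

Choose $N=2^r$ with $200n^2\le N<400n^2$. In $\theta^*$, node $1$ has two parents. One is node $2$, which has no parents. The other is the root of a complete binary tree with $N$ leaves, whose edges point towards the root. All these coefficients equal $1$. The remaining nodes, at least $p/2$ in number, are isolated.

Obtain $\theta$ by replacing the parent $2$ with an isolated node $j$, and by adding a vector $y\in\R^N$ to the coefficients of the edges leaving the leaves. If $\|y\|\le1/2$, then $\theta\in\Theta$. Let $\xi_j=(\xi^m_j)_{m\in[n]}$, and let $\Xi$ be the $n\times N$ matrix of these columns over the leaves. The exponential series gives
\[
\big(F^1_\theta(x^m)-F^1_{\theta^*}(x^m)\big)_{m\in[n]}=\varsigma T\Big(\xi_j-\xi_2+\frac{T^r}{(r+1)!}\,\Xi y\Big).
\]
We have $E\|N^{-1}\Xi\Xi^\top-I/3\|_F^2\le n^2/N$. Hence $\Xi\Xi^\top\succeq(N/6)I\succeq I$ with probability at least $4/5$. On this event the displayed vector vanishes for some $\|y\|\le1/2$, as soon as
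\[
|\xi_j-\xi_2|_\infty\le\eta_0:=1\wedge\frac{T^r}{2\sqrt n\,(r+1)!}.
\]
Given $\xi_2$, the isolated nodes satisfy this inequality independently, each with probability at least
\[
(\eta_0/2)^n\ge\exp(-Cn\log n\,\log\log n)\ge p^{-1/2},
\]
if $c$ is small. So one of them does, with probability at least $1-e^{-\sqrt p/2}$. \qed

\subsection{Proof of Lemma \ref{lem:error}}\label{pf:error}

The field $f_{\theta^*}$ is $C$-Lipschitz for $|\cdot|_\infty$, and its solutions $z^m$ started from $x^m$ are bounded by $C$. Stop at the first time when $\max_m|X^m_t-z^m_t|_\infty=1$. Until then, $|V^{m,i}|\le C$ and $|\sigma^{m,i}|\le C\ep$. By the exponential martingale inequality, with probability at least $1-2\ep$, all $np$ stopped stochastic integrals are bounded by $C\ep\sqrt{\log(np/\ep)}$ on $[0,T]$.

On this event, Gronwall's inequality bounds the stopped deviation by $C_0\mathsf r_\ep<1$, so no stopping occurs. The contrast at $\theta^*$, and hence at $\widehat\theta$, is then at most $C_0\mathsf r_\ep$. Thus $\max_m|F_{\widehat\theta}(x^m)-F_{\theta^*}(x^m)|_\infty\le2C_0\mathsf r_\ep$, and the claim follows from the definition of $g$. \qed

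\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}

Consider all $\theta$ carried by $H$ with $|\theta|_\infty\le2K$, and all $|x|_\infty\le2K$. The solutions $z_t$ remain in a cube of constant size. On this cube, the derivatives of orders one to three of $(\theta,x)\mapsto f_\theta(x)$ are bounded by $C$ as multilinear maps for the maximum norms. By the variational equations and Gronwall's inequality, the same holds for $F_\theta(x)$. The bound on $\partial_\theta D_x^2F$ gives (ii).

Let $J_{t',t}$ be the propagator of the linearized equation. For $u$ carried by $H$, put $\phi_u=f_u-f_0$ and $\zeta_t=\int_0^tJ_{t',t}\phi_u(z_{t'})\,dt'$. Then
\[
\partial_\theta DF_\theta(x)[u]=\int_0^TJ_{t,T}\big\{D\phi_u(z_t)+D^2f_\theta(z_t)[\zeta_t]\big\}J_{0,t}\,dt .
\]
Let $\mathsf A$ be the identity plus the adjacency matrix of $H$, let $\mathsf P=e^{C\mathsf A}$, and let $\bar u_i=\max_j|u^{ij}|$. With absolute values and inequalities taken entrywise,
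\[
|J_{t',t}|\le\mathsf P,\quad|\zeta_t|\le Ct\,\mathsf P\bar u,\quad
|D\phi_u|\le C\diag(\bar u)\mathsf A,\quad|D^2f_\theta[\zeta]|\le C\diag(\mathsf A|\zeta|)\mathsf A .
\]
After enlarging the constant in $\mathsf P$, we obtain
\begin{equation}\label{eq:entry}
\big|\partial_\theta DF_\theta(x)[u]\big|\le CZ_u,\qquad Z_u=\mathsf P\diag(\mathsf P\bar u)\mathsf P .
\end{equation}
For $T\le1$ we also have $|J_{t',t}-I|\le CT\mathsf P$ and $|z_t-x|_\infty\le CT$. Hence, with constants depending only on $k$ and $K$,
\begin{equation}\label{eq:short}
\big|\partial_\theta DF_\theta(x)[u]-TD\phi_u(x)\big|\le CT^2Z_u,\qquad\|Z_u\|_F\le\|\mathsf P\|^3\|\bar u\|\le C\|\bar u\| .
\end{equation}

If $\omega$ is $1$-regular, then $W\mathsf A\le e\,\mathsf AW$, and so $W\mathsf P\le\mathsf P^3W$. The row sums of $\mathsf P$ are bounded, so $WZ_u\le C|Wu|_\infty\mathsf P^4$. Since $(\mathsf A^r)_{ij}=0$ for $r<d(i,j)$, the exponential series gives
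\[
(\mathsf P^4)_{ij}\le(8k)^{-d(i,j)}(\mathsf P^{32k})_{ij}\le C(8k)^{-d(i,j)} .
\]
Integrating \eqref{eq:entry} along the segment from $\theta'$ to $\theta$ proves the entrywise bound in (i). The rest of (i) follows because at most $(4k)^r$ nodes are at distance $r$ from a given node, and because the spectral norm is at most the largest absolute row or column sum. \qed

\subsection{Proof of Lemma \ref{lem:lag}}\label{pf:lag}

Let $x$ be nondegenerate, and let $u$ be supported in the union of two supports from $\Theta$. For $j\ne i$, the $(i,j)$ entry of $D\phi_u(x)$ is $u^{ij}\partial_2\psi^{ij}$. The diagonal entry is
$u^{ii}(\partial_1+\partial_2)\psi^{ii}+\sum_{j\ne i}u^{ij}\partial_1\psi^{ij}$.
This triangular system gives
\begin{equation}\label{eq:nondeg}
\bar u_i\le C\max_j|D\phi_u(x)_{ij}| .
\end{equation}
Now take $u=\theta-\theta'$, and put $U=WD\phi_u(\bar x)$ and $Y=W(\Psi(\theta)-\Psi(\theta'))$. Then $|U|_\infty\ge c|Wu|_\infty$.

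In case (i), \eqref{eq:short} and the bound on $WZ_u$ give $|Y-TU|_\infty\le CT^2|Wu|_\infty$. So (L) holds with $a=1$ when $T$ is small.

In case (ii) we may assume that all weights are positive, by continuity. Put $A=Df_\theta(\bar x)$, $A'=Df_{\theta'}(\bar x)$ and $\widetilde A=WAW^{-1}$. Then $\Psi(\theta)=e^{TA}$, $U=W(A-A')$, and
\[
Y=\int_0^Te^{(T-t)\widetilde A}\,U\,e^{tA'}dt .
\]
The numerical ranges of $A$ and $A'$ lie in $\{|z|\le C,\ |\operatorname{Im}z|\le\varpi/(2T)\}$, and $\|\widetilde A-A\|\le Ca$. For small $a$, a fixed rectangular contour $\mathcal R$ in the strip $|\operatorname{Im}z|<\pi/T$ therefore surrounds the numerical ranges of $\widetilde A$ and $A'$ at distance at least $c$. Both resolvents have norm at most $1/c$ on $\mathcal R$.

The entire function $\chi(z,z')=\int_0^Te^{(T-t)z+tz'}dt$ has no zero with $z$ and $z'$ in this strip. Left multiplication by $\widetilde A$ commutes with right multiplication by $A'$, and $Y$ is obtained by applying $\chi$ of this pair to $U$. The holomorphic functional calculus thus gives
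\[
U=\frac1{(2\pi\mathrm i)^2}\oint_{\mathcal R}\oint_{\mathcal R}\frac{(z-\widetilde A)^{-1}\,Y\,(z'-A')^{-1}}{\chi(z,z')}\,dz\,dz' .
\]
Hence $\|U\|\le C\|Y\|$, which proves (L). \qed

\subsection{Proof of Lemma \ref{lem:ball}}\label{pf:ball}

We use the following theorem of Rudelson and Vershynin \cite[Theorem~1.1]{RV}. If $v$ has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $s$-dimensional subspace has density at most $(CK)^s$, where $C$ is an absolute constant.

Let $B$ have $N\ge1$ rows, and put $\mu_0=(c_1/2)^{1/2}$. Let $\mu_1,\dots,\mu_s$ be the singular values of $B$ that are at least $\mu_0$. The others contribute at most $N\mu_0^2/2$ to $\Lambda(B)$, so $s\ge1$. If $|Bv|_\infty\le\eta$, the projection of $v$ onto the span of the corresponding right singular vectors lies in an ellipsoid with semiaxes $\eta\sqrt N/\mu_l$. The unit ball of $\R^s$ has volume at most $(2\pi e/s)^{s/2}$. Therefore, with $C'$ depending only on $K$,
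\[
P\big[|Bv|_\infty\le\eta\big]\le\Big(\frac{N\mu_0^2}{s}\Big)^{s/2}\prod_{l=1}^s\frac{C'\eta}{\mu_0\mu_l}.
\]
The first factor is at most $e^{N\mu_0^2/2}$. Choose $\eta=\mu_0^2/(2C')$. Each factor in the product is then $\mu_0/(2\mu_l)\le(1+\mu_l^2)^{-1/2}$. The probability is thus at most
\[
\exp\{N\mu_0^2-\Lambda(B)\}\le e^{-\Lambda(B)/2},
\]
because $c_1N\le\Lambda(B)$. \qed

\end{document}
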